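# Convex sets on which strictly feasible quasi-$P_*^M$ variational inequalities are solvable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Yuan proved that a strictly feasible complementarity problem with a continuous quasi-$P_*^M$-map has a solution. We ask on which sets, other than the orthant, this remains true. Let $K$ be an unbounded closed convex set of dimension at least two that contains no line. If $K$ is semialgebraic, or lies within a bounded distance of its recession cone, we show that the theorem holds on $K$ if and only if $K$ is asymptotic to a box. On other sets it may still hold when the constant $\tau$ of the map is small. When the recession cone is generated by signed coordinate vectors, we prove solvability for all $\tau$ below a geometric index of $K$ and the strictly feasible point. We find the exact threshold for polyhedra, at every relative interior point, and for a family of paraboloid-like solids. On $\{(y,t): t\ge\|y\|^p\}$, $p>1$, it equals $p-1$. All counterexamples are affine $P_*$-maps of rank at most two.

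*Keywords:* Variational inequality; Quasi-$P_*^M$-map; Strict feasibility; Exceptional family; Recession cone

## 1. Introduction

Let $K\subset\mathbb R^n$ be closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(K,f)$ asks for a point $x$ with

$$x\in K,\qquad f(x)^T(y-x)\ge0\quad\text{for all }y\in K. \tag{1}$$

Following Zhao and Yuan [15], $f$ is a *quasi-$P_*^M$-map with constant* $\tau\ge0$ if, for all distinct $x,y$,

$$f(y)^T(x-y)-\tau\max_i\,(x_i-y_i)(f_i(x)-f_i(y))>0\ \Longrightarrow\ f(x)^T(x-y)\ge0. \tag{2}$$

This class contains the quasi-monotone maps ($\tau=0$) and the $P_*$-maps. Let $R$ be the recession cone of $K$ and $R^*$ its dual cone. We call $f$ *strictly feasible at* $u$ if

$$u\in K,\qquad f(u)\in\operatorname{int}R^*. \tag{3}$$

For $K=\mathbb R^n_+$ this reads $u\ge0$, $f(u)>0$.

Two lines of work derive solvability from conditions of this kind. The first treats pseudo-monotone and quasi-monotone maps on arbitrary convex sets; see Hadjisavvas and Schaible [6], Crouzeix [2], and Refs. [1,3]. The second treats maps defined through the products $(x_i-y_i)(f_i(x)-f_i(y))$ on orthants, boxes and Cartesian products; see Moré [10] and Facchinei and Pang [5]. Within the second line, the exceptional families of Smith [12] and Isac et al. [8] gave existence theorems on $\mathbb R^n_+$ for $P_*$-maps [13], quasi-$P_*$-maps [14] and quasi-$P_*^M$-maps [15, Theorem 3.1].

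The alternative theorem of Ref. [15] is proved for a general convex set, but it is applied to the class (2) only on the orthant. It is natural to ask whether that restriction is needed, and we know of no earlier study of this question. Some restriction is certainly needed. For $\tau>0$, take

$$K=\{x\in\mathbb R^2:x_1\ge x_2\ge0\},\qquad f(x)=\Big(x_1-x_2,\ -1-\frac{x_1-x_2}{1+\tau}\Big).$$

This map satisfies (2), by Lemma 2.3 below, and it is strictly feasible where $x_1-x_2$ is large. A solution would satisfy $f_1+f_2\ge0$, hence $x_1>x_2$ and $f_1>0$. Decreasing $x_1$ then violates (1).

We therefore define the *critical constant* $\tau^*(K,u)$. It is the infimum of all $\tau$ for which some continuous quasi-$P_*^M$-map with constant $\tau$ is strictly feasible at $u$ while $\mathrm{VI}(K,f)$ has no solution, with $\inf\emptyset=\infty$. Put $\tau^*(K)=\inf_{u\in K}\tau^*(K,u)$. The theorem of Zhao and Yuan says that $\tau^*(\mathbb R^n_+)=\infty$.

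Our first aim is to compute $\tau^*$ from the geometry of $K$. It turns out to take every value in $[0,\infty]$. Our second aim is to identify the sets with $\tau^*(K)=\infty$. We do so for all semialgebraic sets and all sets lying within a bounded distance of their recession cone. These classes include all polyhedra and all closed convex cones.

Section 2 introduces the geometric index and proves an existence theorem. Section 3 constructs unsolvable problems and obtains exact values of $\tau^*$. Section 4 proves the characterization, and Section 5 concludes.

## 2. Existence theorem

From now on *$K$ is closed, convex and unbounded, and contains no line*. Nothing is lost, since (1) is always solvable on a nonempty compact convex set [7], and (3) is impossible if $K$ contains a line. Let

$$N(x)=\{\nu:\nu^T(y-x)\le0\text{ for all }y\in K\}$$

be the normal cone at $x$. The norm is Euclidean, and $\operatorname{ri}K$ is the relative interior of $K$. We use two standard facts [11].

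**(F1)** $-N(x)\subset R^*$. In particular, $f(x)\in R^*$ at every solution of (1).

**(F2)** If $x^k\in K$ and $\|x^k\|\to\infty$, the limit points of $x^k/\|x^k\|$ lie in $R$. Hence, for $w\in\operatorname{int}R^*$ and $u\in K$, there is $c>0$ such that $w^T(x-u)\ge c\|x-u\|$ for all $x\in K$ outside a bounded set. In particular, $w^Tx$ is bounded below on $K$.

We call $R$ a *coordinate cone* if it is generated by some of the vectors $\pm e_1,\dots,\pm e_n$. Changing the signs of $x_i$ and $f_i$ together preserves (1)–(3). For a coordinate cone we may therefore assume

$$R=\operatorname{cone}\{e_i:i\in\mathcal I\},\qquad R^*=\{a:a_i\ge0\text{ for }i\in\mathcal I\},\qquad \mathcal I\ne\emptyset. \tag{4}$$

**Definition 2.1.** Fix $\hat x\in\mathbb R^n$. A point $x\in K$ is *exceptional* for $f$, with centre $\hat x$, if

$$f(x)=-\nu-\mu(x-\hat x)\quad\text{for some }\nu\in N(x),\ \mu>0. \tag{5}$$

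An *exceptional family* is a sequence of such points, with a common centre, whose norms tend to infinity.

This is Definition 2.2 of Ref. [15] for $\beta>0$, written with normal cones. The centre there is $-(1-\beta)d/(2\beta)$. The alternative theorem of Ref. [15] takes the following form.

**Lemma 2.1.** *Let $f$ be continuous, and suppose that $\mathrm{VI}(K,f)$ has no solution. For every $u\in K$ and $r>0$ there is an exceptional point $x$ with centre $u$ and $\|x-u\|=r$.*

**Proof.** Let $x$ solve the variational inequality on the intersection of $K$ with the closed ball of centre $u$ and radius $r$. The normal cone of this intersection is the sum of the two normal cones [11, Corollary 23.8.1]. Thus $f(x)=-\nu-\mu(x-u)$ with $\nu\in N(x)$ and $\mu\ge0$, where $\mu=0$ unless $\|x-u\|=r$. If $\mu=0$, then $x$ solves $\mathrm{VI}(K,f)$. $\square$

For $\nu\in N(x)$ and $u\in K$, the sum $\sum_i\nu_i(x_i-u_i)$ is nonnegative. Our index measures how negative a single term can be in comparison with the sum.

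**Definition 2.2.** For $u,x\in K$, let $\rho(u,x)\in[0,\infty]$ be the supremum of all $\tau\ge0$ such that

$$\nu^T(x-u)+\tau\,\nu_i(x_i-u_i)\ge0\quad\text{for all }\nu\in N(x),\ i=1,\dots,n. \tag{6}$$

Put $\rho_r=\inf\{\rho(u,x):x\in K,\ \|x-u\|=r\}$ and

$$\tau_-(K,u)=\liminf_{r\to\infty}\rho_r,\qquad \tau_+(K,u)=\limsup_{r\to\infty}\rho_r.$$

On the orthant every term $\nu_i(x_i-u_i)$ is nonnegative, so $\tau_-=\infty$. Like the proof of Theorem 3.1 in Ref. [15], the next lemma applies (2) to a pair of points in both orders.

**Lemma 2.2.** *Let $R$ be a coordinate cone. Fix $u\in K$, $w\in\operatorname{int}R^*$, $\hat x\in\mathbb R^n$ and $0\le\tau<\tau_1<\infty$. There is $r_0$ with the following property. If $f$ is a quasi-$P_*^M$-map with constant $\tau$ and $f(u)=w$, then no $x\in K$ with $\|x-u\|\ge r_0$ and $\rho(u,x)\ge\tau_1$ is exceptional with centre $\hat x$.*

**Proof.** Put $\theta=\tau/\tau_1<1$ and $h=x-u$. Take $c$ from (F2), and choose $\varepsilon>0$ with $\tau\varepsilon<(1-\theta)c$. By (4), $w_iv_i\ge0$ for all $v\in R$ and all $i$. Hence (F2) gives $r_0>0$ such that, for $x\in K$ with $\|h\|\ge r_0$,

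$$w^Th\ge c\|h\|,\qquad \max_i(-w_ih_i)\le\varepsilon\|h\|,\qquad (x-\hat x)^Th>\tfrac14\tau_1\|u-\hat x\|^2 .$$

Suppose that such an $x$ satisfies (5) and $\rho(u,x)\ge\tau_1$. Put

$$A=w^Th,\qquad B=-f(x)^Th=\nu^Th+\mu(x-\hat x)^Th,\qquad M=\max_ih_i(f_i(x)-w_i).$$

Then $A>0$ and $B>0$. Since $f(x)^T(x-u)<0$, implication (2) gives $A\le\tau M$. Since $f(u)^T(u-x)<0$, it also gives $B\le\tau M$.

On the other hand, $-h_i(x_i-\hat x_i)=-h_i^2-h_i(u_i-\hat x_i)\le\frac14\|u-\hat x\|^2$. Using (6), we obtain for every $i$

$$h_i(f_i(x)-w_i)\le\frac{\nu^Th}{\tau_1}+\frac\mu4\|u-\hat x\|^2+\varepsilon\|h\|\le\frac B{\tau_1}+\varepsilon\|h\|.$$

Therefore $\tau M<\theta B+(1-\theta)A\le\max\{A,B\}$, a contradiction. $\square$

**Theorem 2.1.** *Let $R$ be a coordinate cone. Let $f$ be a continuous quasi-$P_*^M$-map with constant $\tau$, strictly feasible at $u$.*

(a) *If $\tau<\tau_-(K,u)$, then $f$ has no exceptional family. The exceptional points with centre $\hat x$ obey a bound depending only on $K,u,f(u),\hat x$ and $\tau$.*

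(b) *If $\tau<\tau_+(K,u)$, then $\mathrm{VI}(K,f)$ has a solution.*

*In particular, $\tau^*(K,u)\ge\tau_+(K,u)\ge\tau_-(K,u)$.*

**Proof.** For (a), choose $\tau<\tau_1<\tau_-$. All distant points satisfy $\rho(u,x)\ge\tau_1$, so Lemma 2.2 applies to them. For (b), choose $\tau<\tau_1<\tau_+$, and take $r\ge r_0$ with $\rho_r\ge\tau_1$. By Lemma 2.2, the sphere $\|x-u\|=r$ carries no exceptional point with centre $u$. Lemma 2.1 completes the proof. $\square$

Our counterexamples are diagonal scalings of monotone affine maps, a familiar source of $P_*$-matrices [9]. Given $\tau$, we write $D_i=I+\tau e_ie_i^T$.

**Lemma 2.3.** *Let $f(x)=Qx+q$. Suppose that there is a diagonal matrix $D$, with entries $d_i\ge1$ and $\sum_i(d_i-1)\le\tau$, such that $h^TDQh\ge0$ for all $h$. Then $f$ is a $P_*$-map, and it is a quasi-$P_*^M$-map with constant $\tau$.*

**Proof.** Let $h=x-y$ and $\alpha_i=h_i(Qh)_i$. Since $\sum d_i\alpha_i\ge0$, we have $\max\alpha_i\ge0$ and

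$$0\le\sum_i d_i\alpha_i\le\sum_i\alpha_i+\tau\max_i\alpha_i\le\sum_i\alpha_i+\tau\sum_{\alpha_i>0}\alpha_i .$$

The last expression is the one defining $P_*$-maps. The preceding one shows that $f(x)^Th\ge f(y)^Th-\tau\max\alpha_i$, which implies (2). $\square$

For every $K$, the range of $\tau$ in Theorem 2.1(a) is the largest in which the stated bound can hold, apart from its endpoint.

**Proposition 2.1.** *Let $\tau>\tau_-(K,u)$, and fix $w$ and $\hat x$. There are affine quasi-$P_*^M$-maps with constant $\tau$ and $f(u)=w$ that have exceptional points, with centre $\hat x$, of arbitrarily large norm.*

**Proof.** There are arbitrarily distant $x\in K$ such that $\nu^TD_i(x-u)<0$ for some $\nu\in N(x)$ and some $i$. For large $\lambda$, the vector $p=-\lambda\nu-(x-\hat x)-w$ satisfies $p^TD_i(x-u)>0$. The map

$$f(z)=w+\frac{p^TD_i(z-u)}{p^TD_i(x-u)}\,p$$

satisfies Lemma 2.3 with $D=D_i$, and $f(x)=-\lambda\nu-(x-\hat x)$. $\square$

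## 3. Exact values of the critical constant

The loss of an a priori bound does not by itself exclude solutions. In this section we construct problems that have none.

**Definition 3.1.** A *$\tau$-obstruction at* $u$ is an affine map as in Lemma 2.3, with $\operatorname{rank}Q\le2$, which is strictly feasible at $u$ and for which $\mathrm{VI}(K,f)$ has no solution.

If a $\tau$-obstruction at $u$ exists, then $\tau^*(K,u)\le\tau$. We first show that the hypothesis on $R$ in Theorem 2.1 is necessary.

**Theorem 3.1.** *Suppose that $\dim K\ge2$ and that $R$ is not a coordinate cone. For every $u\in\operatorname{ri}K$ and every $\tau>0$ there is a $\tau$-obstruction at $u$ of rank one.*

**Proof.** Some open orthant $O$ meets both $\operatorname{int}R^*$ and the complement of $R^*$. Otherwise $R^*$, which is the closure of its interior, would be a union of closed orthants. It would then be generated by signed coordinate vectors, and so would its dual $R$.

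The subspace $L=(K-u)^\perp$ has codimension at least two. Hence $O\setminus L$ is connected and dense in $O$, and it contains a boundary point $q$ of $R^*$. Thus all components of $q$ are nonzero, and $q^Tv=0$ for some $v\in R\setminus\{0\}$. Since $q\notin L$ and $u\in\operatorname{ri}K$, there is $z\in K$ with $q^T(u-z)=2\delta>0$.

Fix $w\in\operatorname{int}R^*$, and choose $m\ge0$ such that $w^T(x-z)\ge-m$ on $K$. For $\varepsilon>0$ put

$$a=q+\varepsilon w,\quad b=q-\varepsilon w,\quad \theta(x)=b^T(x-z)-\delta,\quad f(x)=q+\theta(x)a .$$

Choose $\varepsilon$ so small that $\theta(u)>0$, that $2\varepsilon m<\delta$, and that

$$D=\operatorname{diag}(b_i/a_i)\big/\min_l(b_l/a_l)$$

satisfies the conditions on $D$ in Lemma 2.3, with all ratios $b_i/a_i$ positive. This is possible because these ratios tend to $1$. The matrix $Dab^T$ is a positive multiple of $bb^T$, so Lemma 2.3 applies. Also $f(u)\in\operatorname{int}R^*$.

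Suppose that $x$ is a solution. By (F1), $0\le f(x)^Tv=\varepsilon\,\theta(x)\,w^Tv$, so $\theta(x)\ge0$. It follows that

$$q^T(x-z)\ge\delta-\varepsilon m>0,\qquad a^T(x-z)\ge\delta-2\varepsilon m>0 .$$

Hence $f(x)^T(z-x)<0$, contrary to (1). $\square$

The set $K$ is called *hyperbolic* if it lies within a bounded distance of $R$. Polyhedra and cones are hyperbolic. Let $K$ be hyperbolic and satisfy (4), let $u\in K$, and define

$$s(a)=\inf_{x\in K}a^T(x-u).$$

This function is concave, positively homogeneous, upper semicontinuous, and finite on the polyhedral cone $R^*$. It is therefore continuous on $R^*$ [11, Theorems 10.2 and 20.5].

**Lemma 3.1.** *Let $K$ be hyperbolic and satisfy (4). Let $a\in R^*$ have $a_j=0$ for some $j\in\mathcal I$. If*

$$s(a+\lambda D_ia)>s(a) \tag{7}$$

*for some $i$ and some $\lambda>0$, then there is a $\tau$-obstruction at $u$.*

**Proof.** By continuity we may assume $a_l>0$ for all $l\in\mathcal I\setminus\{j\}$. Put $b=D_ia$, and let $d_j$ be the $j$th diagonal entry of $D_i$. By (7), there are $z\in K$ and $\delta>0$ with $a^T(z-u)+2\delta=s(a+\lambda b)$. Set $\eta=\delta/\lambda$ and

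$$f(x)=(x_j+\Lambda)\,a+d_j^{-1}\big(\eta-b^T(x-u)\big)e_j .$$

The matrix of $D_if$ is $be_j^T-e_jb^T$, which is skew-symmetric. The number $m=\inf_Kx_j$ is finite because $K$ is hyperbolic. If $\Lambda>-m$, then $f$ is strictly feasible at $u$.

Suppose that $x$ is a solution. By (F1), $f_j(x)\ge0$, that is, $b^T(x-u)\le\eta$. Consequently

$$a^T(x-u)\ge s(a+\lambda b)-\lambda\eta=a^T(z-u)+\delta .$$

Since also $f_j(x)\le\eta-s(b)$, we obtain

$$f(x)^T(z-x)\le-(m+\Lambda)\delta+(\eta-s(b))(z_j-m).$$

The right side does not depend on $x$, and it is negative for large $\Lambda$. $\square$

**Theorem 3.2.** *Let $K$ be hyperbolic, let $R$ be a coordinate cone, and let $u\in\operatorname{ri}K$. For every $\tau>\tau_-(K,u)$ there is a $\tau$-obstruction at $u$. Hence*

$$\tau^*(K,u)=\tau_-(K,u)=\tau_+(K,u).$$

**Proof.** For $\lambda>0$ put $\vartheta=\lambda\tau/(1+\lambda+\lambda\tau)\in(0,1)$. Given $a$ and $i$, write $a'=a-\vartheta a_ie_i$. Then $a'+\lambda D_ia'=(1+\lambda)a$. By Lemma 3.1 applied to $a'$, it suffices to find $i$, $\lambda$ and $a\in R^*$ such that $a_j=0$ for some $j\in\mathcal I$ and

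$$s(a')<(1+\lambda)s(a). \tag{8}$$

Let $J$ be the set of indices $i$ for which $x_i$ is not constant on $K$.

*Case 1: some $a\in(K-u)^\perp$ has $a_i\ne0$ for an index $i\in J$.* Then $a_j=0$ for all $j\in\mathcal I$, and $s(a)=0$. On $K$ we have $a'^T(x-u)=-\vartheta a_i(x_i-u_i)$. This takes negative values because $u\in\operatorname{ri}K$, so (8) holds.

*Case 2: every vector in $(K-u)^\perp$ vanishes on $J$.* Then $s(a)<0$ for every nonzero $a$ supported in $J$. Choose $\tau_-<\tau'<\tau$. There are an index $i$, points $x^k\in K$ with $\|x^k\|\to\infty$, and vectors $a^k\in-N(x^k)$ such that

$$(a^k)^T(x^k-u)+\tau'a^k_i(x^k_i-u_i)>0 .$$

Setting the components of $a^k$ outside $J$ to zero preserves these properties. We may thus assume that the $a^k$ are unit vectors supported in $J$ and converge to some $a\in R^*$. Since $(a^k)^T(x^k-u)=s(a^k)$,

$$s\big((a^k)'\big)\le s(a^k)-\vartheta a_i^k(x_i^k-u_i)\le(1+\vartheta/\tau')\,s(a^k).$$

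By continuity, $s(a')\le(1+\vartheta/\tau')s(a)$. For small $\lambda$ we have $\vartheta/\tau'>\lambda$. As $s(a)<0$, this gives (8).

Finally, $(a^k)^T(x^k-u)\le0$ and (F2) yield a nonzero $v\in R$ with $a^Tv\le0$. Hence $a_j=0$ for some $j\in\mathcal I$.

The asserted equalities now follow from Theorem 2.1. $\square$

Theorems 3.1 and 3.2 determine $\tau^*(K,u)$ for every hyperbolic set of dimension at least two and every $u\in\operatorname{ri}K$. For a full-dimensional polyhedron the value is found by linear programming.

**Corollary 3.1.** *Let $K$ be a full-dimensional polyhedron with facets $F_l=\{x\in K:A_l^Tx=b_l\}$, where $A_l^Tx\le b_l$ on $K$. Suppose that $R$ is a coordinate cone and $u\in\operatorname{int}K$. Then*

$$\tau^*(K,u)=\min_{l,i}\ \frac{b_l-A_l^Tu}{\max_{x\in F_l}A_{li}(u_i-x_i)}>0 .$$

*The minimum is over the unbounded facets $F_l$ and the indices $i$ with a positive denominator. It is $\infty$ if there is no such pair.*

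**Proof.** Condition (6) is linear in $\nu$, so it need only be tested on the normals of the facets containing $x$. Distant points lie only on unbounded facets.

By (F1) and (4), $A_{li}\le0$ for $i\in\mathcal I$. Every recession direction $v$ of $F_l$ satisfies $A_l^Tv=0$, and hence $A_{li}v_i=0$ for all $i$. So $A_{li}(u_i-x_i)$ is unchanged along $v$. Its maximum on an unbounded facet $F_l$ is therefore finite and attained at arbitrarily distant points. The displayed expression thus equals $\tau_-(K,u)$, and Theorem 3.2 applies. $\square$

**Example 3.1.** For $K=\{x\in\mathbb R^3_+:x_1+x_2\ge1\}$ and $u\in\operatorname{int}K$,

$$\tau^*(K,u)=\frac{u_1+u_2-1}{1-\min\{u_1,u_2\}}\quad\text{if }\min\{u_1,u_2\}<1,$$

and $\tau^*(K,u)=\infty$ otherwise. The position of the strictly feasible point matters here, although it does not on the orthant.

We now turn to sets that are not hyperbolic. Let $C\subset\mathbb R^{n-1}$ be compact and convex, with $0\in\operatorname{int}C$ and support function $H$. Let $\sigma:[0,\infty)\to[0,\infty)$ be continuous, concave, unbounded, differentiable on $(0,\infty)$, and such that $\sigma(t)/t\to0$. Consider

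$$K=\{(y,t):t\ge0,\ y\in\sigma(t)C\}. \tag{9}$$

Here $R=\mathbb R_+e_n$ and $\sigma'>0$. Put $\chi(t)=t\sigma'(t)/\sigma(t)\in(0,1]$, and let $\chi_-$ and $\chi_+$ be its lower and upper limits at infinity. Define the compact set $P=\{(\eta,\xi):\eta\in C,\ \xi^T\eta=H(\xi)=1\}$, and

$$\omega=\max\Big\{0,\ \max_{(\eta,\xi)\in P}\ \max_i(-\xi_i\eta_i)\Big\},\qquad \Phi(\chi)=\frac{1-\chi}{\max\{\chi,\omega\}}\in[0,\infty].$$

**Theorem 3.3.** *Let $K$ be given by (9), and let $u\in K$.*

(a) *$\tau^*(K,u)=\Phi(\chi_-)$, and there is a $\tau$-obstruction at $u$ for every $\tau>\Phi(\chi_-)$.*

(b) *If $\tau<\Phi(\chi_+)$, no continuous quasi-$P_*^M$-map with constant $\tau$ that is strictly feasible at $u$ has an exceptional family. If $\tau>\Phi(\chi_+)$, some affine map with these properties has one for every centre.*

**Proof.** *Step 1: lower bounds.* At a boundary point $x=(\sigma(t)\eta,t)$ with $t>0$, the normals are the nonnegative multiples of $\nu=(\xi,-\sigma'(t))$ with $(\eta,\xi)\in P$. For fixed $\tau$, uniformly as $t\to\infty$,

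$$\nu^T(x-u)+\tau\nu_i(x_i-u_i)\ge\sigma(t)\big[1-\chi(t)-\tau\max\{\chi(t),\omega\}\big]-O(1). \tag{10}$$

Hence $\tau_-(K,u)\ge\Phi(\chi_+)$.

Next choose $t_k\to\infty$ with $\chi(t_k)\to\chi_-$, and fix $\varepsilon>0$. Since $\sigma'/\sigma$ is nonincreasing, $\chi\le(1+\varepsilon)\chi(t_k)$ on $[t_k,(1+\varepsilon)t_k]$. For large $k$, every point of $K$ with $\|x-u\|=(1+\varepsilon/2)t_k$ has its last coordinate in this interval. As $\varepsilon$ is arbitrary, (10) gives $\tau_+(K,u)\ge\Phi(\chi_-)$. Theorem 2.1 now yields $\tau^*(K,u)\ge\Phi(\chi_-)$ and the first assertion of (b).

*Step 2: an affine map.* Let $\bar\chi$ be $\chi_-$ or $\chi_+$, and let $\tau>\Phi(\bar\chi)$. We choose an index $i$ and vectors $\xi,b$ with $H(\xi)=1$ such that

$$\gamma:=\max\{b^T\eta:(\eta,\xi)\in P\}<\bar\chi. \tag{11}$$

If $\bar\chi\ge\omega$, take $i=n$, any such $\xi$, and $b=\xi/(1+\tau)$. Then $\gamma=1/(1+\tau)<\bar\chi$.

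If $\bar\chi<\omega$, take $(\eta^0,\xi^0)\in P$ and $i<n$ with $\xi_i^0\eta_i^0=-\omega$. Put $\xi^\varepsilon=\xi^0-\varepsilon\xi_i^0e_i$. A maximizer $\eta$ of $(\xi^\varepsilon)^T\eta$ on $C$ satisfies $(\xi^\varepsilon)^T(\eta-\eta^0)\ge0\ge(\xi^0)^T(\eta-\eta^0)$, and hence $\xi_i^0\eta_i\le-\omega$. Take $\xi=\xi^\varepsilon/H(\xi^\varepsilon)$ and $b=\xi+\tau\xi_ie_i$. Then

$$\gamma\le1-\tau\omega(1-\varepsilon)/H(\xi^\varepsilon),$$

which is less than $\bar\chi$ for small $\varepsilon>0$.

In both cases define

$$f(y,t)=\big(-(t+\Lambda)\xi,\ b^Ty+c\big),\qquad\Lambda\ge1,$$

where $c$ is chosen so that $f_n(u)>0$. Then $f$ is strictly feasible at $u$, and the matrix of $D_if$ is skew-symmetric of rank two.

*Step 3: no solution when $\bar\chi=\chi_-$.* Suppose that $(y,t)$ is a solution. Then $y$ maximizes $\xi^Ty$ on $\sigma(t)C$, so $f_n(y,t)\le\gamma\sigma(t)+c$. Test (1) at $(\sigma(t')\eta,t')$, where $(\eta,\xi)\in P$, and let $t'\downarrow t$. This gives

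$$(t+\Lambda)\sigma'(t)\le f_n(y,t)\le\gamma\sigma(t)+c, \tag{12}$$

with the right derivative at $t=0$. By (11), there is $t_1>0$ such that $t\sigma'(t)>\gamma\sigma(t)+c$ for all $t\ge t_1$. On $[0,t_1]$ we have $\sigma'\ge\sigma'(t_1)>0$. So, for large $\Lambda$, (12) fails at every $t\ge0$. This proves (a).

*Step 4: an exceptional family when $\bar\chi=\chi_+$.* Take $\Lambda=1$ and a centre $\hat x=(\hat y,\hat t)$. There are arbitrarily large $t$ with $(t+1)\sigma'(t)>\gamma\sigma(t)+c$. Fix such a $t$.

For $\mu>0$, let $y_\mu$ be the projection of $\hat y+(t+1)\xi/\mu$ onto $\sigma(t)C$. The vector $p_\mu=(t+1)\xi-\mu(y_\mu-\hat y)$ is normal to $\sigma(t)C$ at $y_\mu$. By concavity of $\sigma$, the vector $\nu=(p_\mu,-H(p_\mu)\sigma'(t))$ belongs to $N(y_\mu,t)$.

The first $n-1$ equations of (5) hold at $(y_\mu,t)$. The last one reads

$$G(\mu):=b^Ty_\mu+c-H(p_\mu)\sigma'(t)+\mu(t-\hat t)=0 .$$

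As $\mu\downarrow0$, the limit points of $y_\mu$ maximize $\xi^Ty$ on $\sigma(t)C$, so $\limsup G(\mu)<0$. As $\mu\to\infty$, the upper limit of $H(p_\mu)/\mu$ is $O(\sigma(t))$. Moreover $\sigma(t)\sigma'(t)\le\sigma(t)^2/t=o(t)$. Thus $G(\mu)\to\infty$, provided that $t$ is large. The continuous function $G$ therefore has a positive zero, which gives an exceptional point at height $t$. $\square$

**Corollary 3.2.** *Let $y$ range over $\mathbb R^{n-1}$, $n\ge2$.*

(a) *If $K=\{t\ge\|y\|^p\}$ with $p>1$, then $\tau^*(K)=p-1$.*

(b) *If $K=\{t\ge y^TAy\}$ with $A$ symmetric positive definite, then*

$$\tau^*(K)=1\Big/\max\Big\{1,\ \max_i\sqrt{A_{ii}(A^{-1})_{ii}}-1\Big\}.$$

(c) *If $K=\{t\ge\exp\|y\|-1\}$, then $\tau^*(K)=\infty$.*

**Proof.** In (a) and (c), $C$ is the unit ball, so $\omega=0$. The function $\chi(t)$ tends to $1/p$ and to $0$, respectively.

In (b), $\chi=1/2$ and $\xi=A\eta$. Substitute $z=A^{1/2}\eta$, $a=A^{1/2}e_i$ and $b=A^{-1/2}e_i$. For $n\ge3$, the maximum of $-(a^Tz)(b^Tz)$ on the unit sphere is $(\|a\|\|b\|-a^Tb)/2$. Therefore $2\omega=\max_i\sqrt{A_{ii}(A^{-1})_{ii}}-1$. For $n=2$ both sides of this identity vanish. $\square$

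**Remark 3.1.** The two thresholds in Theorem 3.3 can be as far apart as possible. Let $C$ be a ball, and construct a positive, continuous, nonincreasing $\sigma'$ in stages. At stage $k$, keep $\sigma'$ constant until $\chi>1-1/k$ and $\sigma>k$. Then decrease it over a unit interval until $\chi<1/k$ and $\sigma'<1/k$. This gives $\chi_-=0$ and $\chi_+=1$.

On this set every strictly feasible continuous quasi-$P_*^M$ problem is solvable. Yet, for every $\tau>0$, some such problem with constant $\tau$ has an exceptional family.

## 4. Characterization of the feasible sets

A *box* is a product of closed intervals, which may be unbounded or degenerate.

**Definition 4.1.** The set $K$ is *asymptotic to a box* if there is a box $B\supset K$ such that $\operatorname{dist}(x,K)\to0$ as $\|x\|\to\infty$ with $x\in B$.

For example, $\{x\ge0:\sum x_i\ge1\}$ and $\{x\ge0:x_1\cdots x_n\ge1\}$ are asymptotic to $\mathbb R^n_+$ when $n\ge2$.

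**Lemma 4.1.** *If $K$ is asymptotic to a box, then $R$ is a coordinate cone and $\tau_-(K,u)=\infty$ for every $u\in\operatorname{ri}K$.*

**Proof.** The box $B$ contains $K$ and lies within a bounded distance of it. So the two sets have the same recession cone, which is a coordinate cone.

They also have the same affine hull. Indeed, let $a^Tx$ be constant on $K$, and let $0\ne v\in R$. For $x\in B$, the value $a^Tx=a^T(x+tv)$ tends to that constant as $t\to\infty$.

Let $\nu\in N(x)$. In (6) we may assume that $\nu$ vanishes in the degenerate coordinates of $B$. Since $u\in\operatorname{ri}K$, there is a constant $\delta>0$ such that $\nu^T(x-u)\ge\delta\|\nu\|$.

The point $x'=x-\frac12(x_i-u_i)e_i$ lies in $B$, and $\|x'-u\|\ge\frac12\|x-u\|$. Moreover,

$$-\nu_i(x_i-u_i)=2\nu^T(x'-x)\le2\|\nu\|\operatorname{dist}(x',K).$$

The last distance tends to zero as $\|x\|\to\infty$. Hence $\rho(u,x)\to\infty$. $\square$

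**Lemma 4.2.** *Let $K$ be hyperbolic, and let $R$ be a coordinate cone. Suppose that, for some $\tau>0$, there is no $\tau$-obstruction at any point of $K$. Then $K$ is asymptotic to a box.*

**Proof.** Let $B$ be the smallest box containing $K$, and put $s_0(a)=\inf_Ka^Tx$. Fix $j\in\mathcal I$, and let $F=\{a\in R^*:a_j=0\}$. We claim that

$$s_0(a+D_ia)=s_0(a)+s_0(D_ia)\quad\text{for all }a\in F\text{ and all }i. \tag{13}$$

The inequality $\ge$ always holds. If it were strict, some $u\in K$ would satisfy $(D_ia)^Tu<s_0(a+D_ia)-s_0(a)$. This is (7) with $\lambda=1$, and Lemma 3.1 would give a $\tau$-obstruction.

By (13) and concavity, $s_0$ is affine on each segment $[a,D_ia]$. These segments overlap as $a_i$ varies, and $s_0$ is continuous on $F$. So, on each closed orthant of $F$, the function $s_0$ is affine in each variable separately. It is thus a polynomial there. Being positively homogeneous of degree one, it is linear. Consequently

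$$s_0(a)=\sum_is_0(a_ie_i)=\inf_Ba^Tx\qquad(a\in F).$$

Every linear function bounded below on $K+\mathbb Re_j$ is given by some $a\in F$. The separation theorem therefore yields

$$B\subset\operatorname{cl}(K+\mathbb Re_j)\qquad(j\in\mathcal I). \tag{14}$$

Now let $x^k\in B$ and $\|x^k\|\to\infty$. Pass to a subsequence along which the coordinates in a nonempty set $J\subset\mathcal I$ tend to $+\infty$, while the others converge.

Apply (14) with some $j\in J$. For any $\varepsilon>0$, it gives $y\in K$ whose coordinates outside $J$ are within $\varepsilon$ of those limits. For large $k$, raising the coordinates of $y$ in $J$ to those of $x^k$ leaves the point in $K$. Hence $\operatorname{dist}(x^k,K)\to0$ along the subsequence. Since the original sequence was arbitrary, $K$ is asymptotic to $B$. $\square$

**Lemma 4.3.** *Let $K$ be semialgebraic and not hyperbolic, and let $R$ be a coordinate cone. For every $u\in K$ there is a $\tau$-obstruction at $u$ for some finite $\tau$.*

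**Proof.** There is $\ell=\pm e_j$ with $-\ell\in R^*$ such that $\ell^Tx$ is unbounded above on $K$. Otherwise $K$ would lie in a box with recession cone $R$ and would be hyperbolic. Translate $K$ so that $\ell^Tu>0$, and put

$$w=\sum_{i\in\mathcal I\setminus\{j\}}e_i,\qquad y=\ell^Tx,\qquad t=w^Tx .$$

Every combination of $w$ and $-\ell$ with positive coefficients lies in $\operatorname{int}R^*$. By (F2), there is $m\ge0$ with $t\ge y-m$ on $K$. In particular $w\ne0$.

The function $\sigma(T)=\sup\{\ell^Tx:x\in K,\ w^Tx\le T\}$ is finite for large $T$. It is nondecreasing, unbounded and semialgebraic. A semialgebraic function of one variable that is not eventually zero is asymptotic to $cT^\gamma$, with $c\ne0$ and $\gamma$ rational [4]. Here $c,\gamma>0$. So there are $L>1$ and $t_1>0$ such that

$$\sigma(LT)\ge3\sigma(T)>0\qquad(T\ge t_1).$$

Choose $\Lambda>L(t_1+m)+m$, and define

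$$f(x)=-(Lt+\Lambda)\,\ell+y\,w .$$

Let $D$ be diagonal, with entries $L$ on $\mathcal I\setminus\{j\}$ and $1$ elsewhere. The matrix of $Df$ is $L(w\ell^T-\ell w^T)$, so Lemma 2.3 applies with $\tau=(n-1)(L-1)$.

If $x\in K$ and $y\ge0$, then $t\ge-m$. With $T=\max\{t,t_1\}$, it follows that

$$Lt+\Lambda>LT+m>0. \tag{15}$$

In particular, $f$ is strictly feasible at $u$.

Suppose that $x$ is a solution. By (F1), $y\ge0$, so (15) holds. Also $y\le\sigma(T)$. Choose $z\in K$ with $w^Tz\le LT$ and $\ell^Tz\ge2\sigma(T)$. Then

$$f(x)^T(z-x)\le-(Lt+\Lambda)\sigma(T)+(LT+m)\sigma(T)<0,$$

contrary to (1). $\square$

We can now answer the question posed in the introduction.

**Theorem 4.1.** *Let $K$ be an unbounded closed convex set that contains no line, with $\dim K\ge2$. Suppose that $K$ is semialgebraic or hyperbolic. The following statements are equivalent.*

(a) *$K$ is asymptotic to a box.*

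(b) *No strictly feasible continuous quasi-$P_*^M$-map has an exceptional family on $K$.*

(c) *$\mathrm{VI}(K,f)$ is solvable for every strictly feasible continuous quasi-$P_*^M$-map $f$.*

(d) *$\mathrm{VI}(K,f)$ is solvable for every strictly feasible affine $P_*$-map $f$ whose matrix has rank at most two.*

*If $K$ is hyperbolic and these statements fail, then $\tau$-obstructions exist for every $\tau>0$, so that $\tau^*(K)=0$.*

**Proof.** Assume (a). By continuity, a strictly feasible map is strictly feasible at some point of $\operatorname{ri}K$. Lemma 4.1 and Theorem 2.1(a) then give (b).

Lemma 2.1 shows that (b) implies (c). Every $P_*$-map is a quasi-$P_*^M$-map [15, Remark 3.1], so (c) implies (d).

Assume (d). Then no obstruction exists. By Theorem 3.1, $R$ is a coordinate cone. By the hypothesis on $K$ and Lemma 4.3, $K$ is hyperbolic. Lemma 4.2 now gives (a).

The last assertion follows from Theorem 3.1 and Lemma 4.2. $\square$

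**Corollary 4.1.** *Let $\dim K\ge2$. If $K$ is a cone, statement* (c) *holds if and only if $K$ is a coordinate cone. If $K$ is a polyhedron, it holds if and only if $B\setminus K$ is bounded for some box $B\supset K$. For all other cones and polyhedra it fails for every $\tau>0$.*

**Proof.** A coordinate cone is a box, so the statement on cones follows from Theorems 3.1 and 4.1.

Let a polyhedron $K$ be asymptotic to a box $B$, and let $a^Tx\le b$ be one of its defining inequalities. If $\{x\in B:a^Tx>b\}$ were unbounded, it would contain a ray along which $a^Tx$ is nondecreasing. That ray would stay at a positive distance from $K$, which is impossible. Hence $B\setminus K$ is bounded. The converse is immediate, and Theorem 4.1 applies. $\square$

In particular, the theorem of Zhao and Yuan fails for every $\tau>0$ on the second-order cone, and on the cone of positive semidefinite matrices of order at least two.

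**Remark 4.1.** Neither extra hypothesis of Theorem 4.1 can be dropped. On a half-line in any direction, every strictly feasible continuous problem is solvable by the intermediate value theorem. The set in Corollary 3.2(c) satisfies (b)–(d) but not (a); it is neither semialgebraic nor hyperbolic.

## 5. Conclusions

As before, the sets considered are closed, convex, unbounded and free of lines.

- In dimension at least two, and among semialgebraic or hyperbolic sets, the existence theorem for quasi-$P_*^M$-maps holds exactly on the sets asymptotic to a box. Affine $P_*$-maps of rank at most two detect every failure.
- If the recession cone is a coordinate cone, the theorem holds for all $\tau<\tau_+(K,u)$. If it is not, and $\dim K\ge2$, the theorem fails for every $\tau>0$.
- The critical constant is determined for hyperbolic sets of dimension at least two, at relative interior points, and for the solids (9).
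- On some of these solids, the threshold for solvability is strictly larger than the threshold for the absence of exceptional families.
- We have not determined the exact critical constant of a general non-hyperbolic set, nor what happens when $\tau$ equals a finite positive critical constant.
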